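# Distributed Omniscient Observers with the Fewest Communication Channels: Design and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many real-valued signals the agents of a linear multi-agent system must broadcast so that each can estimate the states of all. The agents are stabilizable and detectable and measure their own inputs and outputs. An input bound and the undirected communication graph are known. The observers may be any finite-dimensional, time-invariant, semialgebraic differential inclusions with continuous messages. Observers whose errors converge uniformly to within a multiple of the link noise, and which admit a bounded solution, exist if and only if a partition inequality holds. The inequality involves only the graph, the channel counts, and the total number $m$ of inputs. If it fails, noise of small size $\delta$ can cause an error of order at least $\sqrt\delta$. In particular, $\lceil m/2\rceil$ channels per agent suffice on every connected graph, and a channel in one direction can replace a channel in the other.

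## 1 Introduction

Distributed observers allow the nodes of a network to reconstruct a state that none of them can observe alone [1,2]. Recent designs also tolerate inputs that are unknown to some of the nodes [3].

For multi-agent systems (MAS), Cao and Yin [4] introduced distributed omniscient observers. Every agent recovers the global state with asymptotically zero error, although the other agents apply persistent inputs. The price is that every agent broadcasts its whole estimate, whose dimension is that of the entire MAS. They identify this load as an obstacle to scalability. This raises the question studied here: *how many channels does exact omniscience require, if the observers may be as nonlinear and discontinuous as those in [4]?*

Prior research on small messages concerns other settings. For consensus without inputs, one scalar per agent suffices if the agents share a time-varying compression vector [5]. For stabilization over linear time-invariant networks, Park and Sahai [6] showed that the limits are directed min-cuts. Zhu, Lin, Liu and Morse [7] studied consensus when neighbors exchange fixed linear functions of their states. They call a network *well-configured* if agreement of these functions forces consensus. Their problem has no unknown inputs, and their algorithms for symmetric graphs send each function in both directions.

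In contrast, this paper treats arbitrary bounded inputs and characterizes the feasible channel counts within a broad nonlinear class. There are three contributions.

- An observer is constructed for any channel counts that permit a well-configured network, with no additional channel (Theorem 1).
- No observer in the class uses fewer channels while keeping a linear noise gain (Theorems 2 and 3).
- Internally stable observers without state constraints, linear or not, obey a directed cut bound (Theorem 4). The constructed observer goes below that bound.

For example, an agent with a hundred independent inputs can be tracked exactly while broadcasting one scalar, provided that its neighbor broadcasts enough in return.

The design draws on two classical ideas: time variation can remove decentralized fixed modes [8], and the scale of a code can shrink with the error [9]. The static rank criterion in Section 2.3 is known from coding theory [10,11].

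### Notation

The symbol $\|\cdot\|$ denotes the maximum norm or its induced matrix norm, and $\mathbf 1$ is a vector of ones. The operators $\operatorname{col}$ and $\operatorname{diag}$ stack blocks vertically and diagonally. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map, possibly set-valued, is semialgebraic if its graph is. The Lie derivative along $f$ is $L_f$.

## 2 Problem Formulation and Review of Local Agreement

### 2.1 Communication Graph

Let $\mathcal G=(\mathcal N,\mathcal E)$ be an undirected graph on $\mathcal N=\{1,\dots,N\}$, $N\ge2$, and let $\mathcal N_i$ be the set of neighbors of $i$. Agent $i$ has $q_i\ge1$ *channels*: it broadcasts one signal $s_i(t)\in\mathbb R^{q_i}$ to all its neighbors. The number of channels entering a set $\mathcal V\subseteq\mathcal N$ is
$$c(\mathcal V)=\sum_{j\notin\mathcal V,\ \mathcal N_j\cap\mathcal V\ne\emptyset}q_j .$$

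### 2.2 Agents and Admissible Observers

As in the heterogeneous setting of [4], agent $i$ has access to the input and output of
$$\dot{\breve x}_i=\breve A_i\breve x_i+\breve B_iu_i,\qquad y_i=\breve C_i\breve x_i,\qquad u_i\in\mathbb R^{m_i}. \tag{1}$$
Stacking gives $\dot x=Ax+Bu$ with $u\in\mathbb R^m$ and $m=\sum_i m_i$. Let $\Pi_i$ select the $i$th block of a vector in $\mathbb R^m$.

**Assumption 1.** Each $(\breve A_i,\breve B_i,\breve C_i)$ is stabilizable and detectable, and $\operatorname{rank}\breve B_i=m_i\ge1$.

**Assumption 2.** The input is any measurable function with $\|u(t)\|\le\bar u$, where $\bar u>0$ is known.

**Assumption 3.** The graph $\mathcal G$ is connected and known at the design stage.

An *admissible observer* has the form
$$\begin{aligned}
&\dot z_i\in F_i(z_i,y_i,r_i)+G_iu_i,\qquad z_i\in Z_i,\\
&s_i=\sigma_i(z_i,y_i),\qquad \hat x_i=\chi_i(z_i,y_i,r_i),\\
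&r_i=\operatorname{col}(r_{ij})_{j\in\mathcal N_i},\qquad r_{ij}=s_j+\nu_{ij}.
\end{aligned}\tag{2}$$
Here $\hat x_i$ estimates $x$, and $\nu_{ij}$ is measurable link noise with $\|\nu_{ij}(t)\|\le\delta$. The following conditions are imposed.

- $Z_i$ is a nonempty closed subset of a Euclidean space of any finite dimension, and $G_i$ is a constant matrix.
- $F_i$ is locally bounded, with a closed graph and nonempty convex values. The maps $\sigma_i,\chi_i$ are continuous.
- $Z_i,F_i,\sigma_i,\chi_i$ are semialgebraic.
- For every input, noise and initial state, an absolutely continuous solution $w=(x,z_1,\dots,z_N)$ exists locally.

Each agent selects its velocity from $F_i$ independently of the others, and guarantees must hold for all solutions. The class allows sliding modes, fractional powers, saturations, adaptive gains and oscillators. The heterogeneous observer of [4] has this form, with $s_i=\hat x_i$, once its unit-vector function is convexified at zero.

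**Definition 1.** An admissible observer is *robustly omniscient* if all solutions extend to $[0,\infty)$, some solution with $u=0$ and $\nu=0$ is bounded, and all solutions satisfy
$$\|\hat x_i(t)-x(t)\|\le\Omega(\|w(0)\|,t)+\gamma\delta,\qquad i\in\mathcal N,\ \delta\ge0. \tag{3}$$
Here $\gamma$ is a constant, and $\Omega$ is nondecreasing in its first argument and tends to zero as $t\to\infty$. The observer is *omniscient* if these requirements hold for $\delta=0$.

### 2.3 Revisiting Local Agreement

The *partition condition* is
$$\sum_{\mathcal V\in\mathcal P}c(\mathcal V)\ \ge\ m\,(|\mathcal P|-1)\quad\text{for every partition }\mathcal P\text{ of }\mathcal N. \tag{4}$$

**Lemma 1** ([10,11]). *Condition (4) holds if and only if there are matrices $K_j\in\mathbb R^{q_j\times m}$ such that, for $v_1,\dots,v_N\in\mathbb R^m$,*
$$K_j(v_j-v_i)=0\ \ \forall i\in\mathcal N,\ j\in\mathcal N_i\quad\Longrightarrow\quad v_1=\dots=v_N. \tag{5}$$

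Section 6.1 derives this form from the cited results. Property (5) is well-configuredness in the sense of [7]. It is a rank condition, so under (4) almost all matrices satisfy it.

## 3 Distributed Omniscient Observer Design

Property (5) guarantees that some agent notices any disagreement. That agent may be unable to correct it, and (4) may leave no spare channel on which to report it. The design below sends the reports as a ripple on the existing signals. The ripple becomes smaller and faster as the error decreases.

### 3.1 Design Under the Partition Condition

Let $P_i>0$ solve $\breve A_i^\top P_i+P_i\breve A_i-P_i\breve B_i\breve B_i^\top P_i+I=0$. Define the standard sliding variables
$$S_i=(\breve B_i^\top P_i\breve B_i)^{-1}\breve B_i^\top P_i,\qquad S=\operatorname{diag}(S_i),\qquad e_i=S(\hat x_i-x)\in\mathbb R^m .$$
Choose $K_j$ satisfying (5). Agent $i$ is called the *owner* of the residuals
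$$d_{ii}=\Pi_ie_i,\qquad d_{ij}=K_j(e_j-e_i),\quad j\in\mathcal N_i .$$
Stack all residuals as $d=Re\in\mathbb R^p$, where $e=\operatorname{col}(e_i)$. If $d=0$, the $e_i$ coincide by (5), and every block of their common value is zero. Hence $R$ has a left inverse $Q=\operatorname{col}(Q_i)$, with $e_i=Q_id$. Put
$$\epsilon=\frac1{10N(1+\|Q\|)},\qquad M=p(\|R\|+10N),\qquad \beta=\frac{\epsilon}{64M}.$$

**Encoding.** Agent $i$ keeps an estimate $a_i\in\mathbb R^p$ of $d$, with entries $a_{il}$. Define
$$b_{i,2l-1}=\max(a_{il},0),\qquad b_{i,2l}=\max(-a_{il},0),\qquad \ell_{ik}=b_{i1}+\dots+b_{ik}.$$
The levels satisfy $0=\ell_{i0}\le\dots\le\ell_{i,2p}=\rho_i:=\|a_i\|_1$, and
$$a_{il}=2\ell_{i,2l-1}-\ell_{i,2l-2}-\ell_{i,2l}. \tag{6}$$
Adding a common offset to the levels does not change the right side of (6).

For $k=1,\dots,2p$, let $\psi_k(\theta)\in[0,1]$ be a continuous piecewise affine function of $\cos\theta$. It equals $1$ for $|\theta|\le\pi\beta^{2k}$ and $0$ for $2\pi\beta^{2k}\le|\theta|\le\pi$. Agent $i$ broadcasts
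$$s_i=K_iS\hat x_i+\eta_i\mathbf 1,\qquad \eta_i=\sum_{k=1}^{2p}b_{ik}\psi_k(\theta_i),\qquad \dot\theta_i=\omega\Big(1+\frac1{\rho_i}\Big). \tag{7}$$
When $\rho_i=0$, the phase is undefined and $\eta_i=0$. The stored variable is $o_i=\rho_i(\cos\theta_i,\sin\theta_i)$, whose velocity is locally bounded.

**Decoding.** Let $\phi(v)=v+\operatorname{Sgn}(v)$, where $\operatorname{Sgn}(0)=[-1,1]$. Obtain $\phi_k$ from $\phi$ by multiplying its negative values by $\beta^{2k+1}$. Both act entrywise on vectors. With $\breve A_i+\breve L_i\breve C_i$ Hurwitz, agent $i$ runs
$$\begin{aligned}
\dot{\bar x}_i&=\breve A_i\bar x_i+\breve B_iu_i+\breve L_i(\breve C_i\bar x_i-y_i),\\
\dot{\hat x}_i&\in A\hat x_i-\kappa_1B\,\phi(Q_ia_i),\\
\dot a_i&\in\kappa_2\,\phi(\hat a_i-a_i),\\
\dot\mu_{ijk}&\in\kappa_3\,\phi_k(r_{ij}-K_jS\hat x_i-\mu_{ijk}),\qquad j\in\mathcal N_i,\ \ 0\le k\le2p .
\end{aligned}\tag{8}$$
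The variable $\mu_{ijk}\in\mathbb R^{q_j}$ is a peak detector. Its asymmetry makes it settle near $d_{ij}+\ell_{jk}\mathbf 1$ without knowledge of the sender's phase or frequency. The entry $\hat a_{il}$ is defined as follows.

- If $d_l$ belongs to $d_{ii}$, take the matching entry of $\Pi_iS\hat x_i-S_i\bar x_i$.
- If $d_l$ belongs to $d_{ij}$ with $j\in\mathcal N_i$, take the matching entry of $\mu_{ij0}$.
- Otherwise, fix a neighbor $j$ one step closer to the owner of $d_l$, and take the first entry of $2\mu_{ij,2l-1}-\mu_{ij,2l-2}-\mu_{ij,2l}$.

Let $E(t)$ be the largest of all $\|\hat x_i-x\|$, $\|\bar x_i-\breve x_i\|$, $\|a_i\|$ and $\|\mu_{ijk}\|$.

**Theorem 1.** *Consider MAS (1) under Assumptions 1–3, and suppose that (4) holds. There are gains $\kappa_1,\kappa_2,\kappa_3,\omega$ and constants $\gamma,\lambda>0$, all independent of $\delta$, such that (7)–(8) is an admissible observer whose solutions extend to $[0,\infty)$ and satisfy*
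$$E(t)\le\gamma\big(E(0)e^{-\lambda t}+\delta\big).$$

The proof of Theorem 1 is in Section 6.2. The estimate is global, and $x$ need not be bounded.

**Remark 1.** The saving is in analog channels, not in bits or bandwidth. The ripple has a bounded slope, but its frequency diverges as its amplitude vanishes. This is an idealization of the same kind as a sliding mode. The gains obtained in the proof are very conservative, and the observer order exceeds that in [4].

### 3.2 Necessity of the Partition Condition

Since a ripple can carry a whole vector over one channel, one might expect a better modulation to remove (4) altogether. The next result rules this out. Let $\operatorname{Err}(w_0,\delta)$ be the supremum of $\|\hat x_i(t)-x(t)\|$ over all agents, times, inputs, noises of size at most $\delta$, and solutions starting at $w_0$.

**Theorem 2.** *Consider MAS (1) under Assumptions 1–3, any admissible observer, and any initial state $w_0$.*

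*(a) If (4) fails, there is $C>0$ such that $\operatorname{Err}(w_0,\delta)\ge C\sqrt\delta$ for all sufficiently small $\delta$.*

*(b) If (4) fails for a partition into two parts, then $\operatorname{Err}(w_0,0)>0$.*

The proof of Theorem 2 is in Section 6.3. Together, the two theorems give the characterization.

**Theorem 3.** *Under Assumptions 1–3, a robustly omniscient observer with channel counts $q_1,\dots,q_N\ge1$ exists if and only if (4) holds. If (4) fails for a partition into two parts, not even an omniscient observer exists.*

The proof of Theorem 3 is in Section 6.4. The criterion does not depend on the state dimensions, on the eigenvalues of $A$, or on which agents hold the $m$ inputs.

### 3.3 The Role of the Oscillator

The state of (7) obeys the constraint $\|o_i\|_2=\|a_i\|_1$. The oscillator therefore cannot rest while the agent has something to report. Without any such constraint, a degree obstruction in the spirit of Brockett's condition [12] restores the directed cut bound.

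**Theorem 4.** *Under Assumptions 1–3, consider an omniscient observer in which every $Z_i$ is a whole Euclidean space. Suppose that, for $x=0$, $u=0$ and $\nu=0$, the observer network has a globally asymptotically stable equilibrium. Then*
$$c(\mathcal V)\ge\sum_{j\notin\mathcal V}m_j\quad\text{for every nonempty }\mathcal V\subseteq\mathcal N. \tag{9}$$

The proof of Theorem 4 is in Section 6.5. It applies, in particular, to internally stable linear observers of the form (2). Summing (9) over the parts of a partition gives (4). Thus Theorem 1 needs only the sums of the directed bounds.

## 4 Application: Channel Counts for Typical Networks

The following consequences hold under Assumptions 1–3.

**Trees.** An omniscient observer exists on a tree if and only if
$$q_i+q_j\ge m\quad\text{for every edge }\{i,j\},$$
and it can then be chosen robustly omniscient. For necessity, delete the edge and use the resulting two parts. For sufficiency, connect the parts of any $\mathcal P$ by $|\mathcal P|-1$ edges that join distinct pairs of parts. Each edge contributes its own $q_i+q_j$ to (4).

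**Complete graphs.** The left side of (4) equals $(|\mathcal P|-1)\sum_iq_i$. The criterion, with or without noise, is therefore $\sum_iq_i\ge m$. By comparison, (9) requires $q_i\ge m_i$ for each agent.

**Equal channel counts.** Let $q^*$ be the least common value of the $q_i$ that permits robust omniscience. The partition into singletons, and the tree argument applied to a spanning tree, give
$$\Big\lceil\frac{m(N-1)}{2|\mathcal E|}\Big\rceil\le q^*\le\Big\lceil\frac m2\Big\rceil .$$
The upper bound is attained whenever $\mathcal G$ has a bridge. For identical agents on a tree, (9) would require at least $m(N-1)/N$ channels.

If $\mathcal G$ is $k$-vertex-connected, a nonempty set $\mathcal V$ has at least $\min(k,N-|\mathcal V|)\ge k(N-|\mathcal V|)/(N-1)$ outside neighbors. Summing over a partition gives
$$q^*\le\Big\lceil\frac{m(N-1)}{kN}\Big\rceil ,$$
with equality if $\mathcal G$ is also $k$-regular.

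**Scalability.** The partition $\{\{i\},\mathcal N\setminus\{i\}\}$ shows that a common count $q$ must satisfy $q\ge m/(1+|\mathcal N_i|)$, even without noise. On graphs of bounded degree, the linear growth in $N$ noted in [4] is therefore unavoidable in this setting.

The constant can nevertheless be reduced considerably. The second swarm in [4] has 12 planar double integrators on a 2-connected graph with 15 edges. If each agent measures its own position, then $9\le q^*\le11$, compared with 48 channels for a full estimate.

## 5 Conclusion

For admissible observers, the channel counts that permit robust omniscience are exactly those satisfying the partition condition. The constructed observer attains this threshold by reporting residuals through a vanishing ripple, which lets channels in opposite directions substitute for one another.

The design uses a known input bound, a known graph and absolute outputs. Adaptive gains and relative outputs, both treated in [4], are not covered. It also remains open when noise-free omniscience is possible if (4) fails only for partitions into three or more parts. By Theorem 2, any such observer would suffer errors of order at least $\sqrt\delta$ under noise.

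## 6 Appendix

### 6.1 Proof of Lemma 1

Suppose that (4) fails for $\mathcal P$. Take $v_i$ constant on each part and zero on one part. There are $m(|\mathcal P|-1)$ unknowns, and the premise of (5) imposes at most $\sum_{\mathcal V\in\mathcal P}c(\mathcal V)$ linear equations. A nonzero solution exists, so (5) fails.

Conversely, form the hypergraph with $q_j$ copies of the hyperedge $\{j\}\cup\mathcal N_j$ for each $j$. Let $\mathcal P(H)$ be the set of parts met by a hyperedge $H$. Then (4) reads $\sum_H(|\mathcal P(H)|-1)\ge m(|\mathcal P|-1)$, which is called $m$-weak partition connectivity.

Attach to each $H$ the row $k_H=(1,X_H,\dots,X_H^{m-1})$, with independent indeterminates $X_H$. Theorem 2.11 of [10], which originates in [11], states that for such a hypergraph the system
$$k_H(v_i-v_j)=0\quad(i,j\in H),\qquad v_N=0$$
has full column rank over the field of rational functions with coefficients in any finite field. Some maximal minor is therefore a nonzero integer polynomial. Choose real $X_H$ at which it is nonzero, and stack the rows belonging to $j$ into $K_j$. ∎

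### 6.2 Proof of Theorem 1

**Step 1: Admissibility.** Let $z_i$ consist of $\bar x_i,\hat x_i,a_i,\mu_{ijk},o_i$, and define $Z_i$ by $\|o_i\|_2=\|a_i\|_1$. For $o_i\ne0$, let $n=o_i/\rho_i$ and let $n^\perp$ be its rotation by $\pi/2$. Prescribe
$$\dot o_i\in\{\omega(1+\rho_i)n^\perp+bn:\ |b|\le\kappa_2(p+\|\hat a_i-a_i\|_1)\}.$$
At $o_i=0$, take the convex hull of these sets over all unit vectors $n$. The constraint forces $b=\dot\rho_i$, so every solution obeys (7) wherever $\rho_i>0$. The right sides have the regularity required in Section 2.2 and grow at most linearly. The message is continuous because $0\le\eta_i\le\rho_i$.

For existence, replace $1/\rho_i$ by $1/(\rho_i+\varsigma)$ and use $\theta_i$ as a state. This is an unconstrained upper semicontinuous inclusion with convex values, so it has solutions. On bounded intervals the corresponding $z_i$ are Lipschitz, uniformly in $\varsigma>0$.

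Take a uniform limit along a sequence $\varsigma\to0$. By the convergence theorem for inclusions [13], the limit satisfies (8), and it satisfies the oscillator inclusion where $o_i\neq0$. Almost everywhere on $\{o_i=0\}$ we have $\dot o_i=0$, which is allowed. Linear growth extends every solution to $[0,\infty)$.

**Step 2: An envelope.** Put $P=\operatorname{diag}(P_i)$ and $\zeta_i=(I-BS)(\hat x_i-x)$. Since $SB=I$, we have $\hat x_i-x=\zeta_i+Be_i$ and $B^\top P\zeta_i=0$. The Riccati equations give
$$\tfrac{d}{dt}\,\zeta_i^\top P\zeta_i=-\zeta_i^\top\zeta_i+2\zeta_i^\top PABe_i\le-3\lambda\,\zeta_i^\top P\zeta_i+C\|e_i\|^2 \tag{10}$$
for some $C>0$ and $\lambda\in(0,1]$. Take $\lambda$ also below the decay rates of the errors $\bar x_i-\breve x_i$. For arbitrary $\varsigma>0$, let
$$V(t)=C_1\big(E(0)e^{-\lambda t}+\delta\big)+\varsigma ,$$
so that $-\lambda V\le\dot V\le0$. Let $h_{il}\le N-1$ be the distance from $i$ to the owner of $d_l$. We claim that, at all times,
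$$\|e_i\|<V, \tag{11a}$$
$$|a_{il}-d_l|<5(h_{il}+1)\epsilon V, \tag{11b}$$
$$\|\mu_{ijk}-d_{ij}-\ell_{jk}\mathbf 1\|<\epsilon V. \tag{11c}$$
Choose $C_1\ge1$, independently of the solution, so that these hold at $t=0$ with their right sides halved. Take it also large enough that $\delta\le\epsilon V/8$ and $\|S_i(\bar x_i-\breve x_i)\|\le\epsilon V$ for all $t$.

Suppose that equality first occurs in (11) at a time $t^*$. All estimates below are on $[0,t^*]$. By (10), the ratio $\varrho=\zeta_i^\top P\zeta_i/V^2$ satisfies $\dot\varrho\le-\lambda\varrho+C$. Therefore
$$\|\hat x_i-x\|\le C_0V, \tag{12}$$
with $C_0$ independent of the gains. From (11b), and from (6), (11c) and the definition of $\hat a_i$, we obtain
$$\|Q_ia_i-e_i\|\le V/2,\qquad |\hat a_{il}-d_l|\le(5h_{il}+4)\epsilon V. \tag{13}$$
Consequently $\rho_i$, and every argument of $\phi$ or $\phi_k$ in (8), has norm at most $MV$.

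Change time by $d\tau=(1+V)V^{-1}dt$. Write a prime for $d/d\tau$, and put $f^\circ=f/V$ for any signal $f$. Then
$$\Big|(f^\circ)'-\frac{\dot f}{1+V}\Big|\le|f^\circ|. \tag{14}$$
For a scalar $v$ with $|v|\le MV$, the values of $\phi(v)/(1+V)$ have magnitude at most $M$. If also $|v|\ge\alpha V$ with $0<\alpha\le1$, they have the sign of $v$ and magnitude at least $\alpha$.

**Step 3: No equality in (11a) or (11b).** We have $\dot e_i\in SA(\hat x_i-x)-u-\kappa_1\phi(Q_ia_i)$. Suppose that an entry $f$ of $e_i$ reaches $\pm V$ at $t^*$. Just before $t^*$, by (13), the matching entry of $Q_ia_i$ has the sign of $f$ and magnitude at least $V/4$. Hence
$$|f^\circ|'\le\|SA\|C_0+\bar u+1-\kappa_1/4 .$$
Fix $\kappa_1$ so that this is negative, which contradicts the definition of $t^*$. Now $\|\dot d\|\le\Lambda_1(1+V)$, with $\Lambda_1$ independent of $\kappa_2,\kappa_3,\omega$.

Suppose next that $f=a_{il}-d_l$ reaches its bound. Just before $t^*$, by (13), $\hat a_{il}-a_{il}$ has the sign of $-f$ and magnitude at least $\epsilon V/2$. Hence
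$$|f^\circ|'\le\Lambda_1+5N-\kappa_2\epsilon/2 .$$
Fix $\kappa_2$ so that this is negative. The derivatives of $\rho_j$ and of $d_{ij}+\ell_{jk}\mathbf 1$ are now bounded by $\Lambda_2(1+V)$, with $\Lambda_2$ independent of $\kappa_3,\omega$.

**Step 4: No equality in (11c).** Suppose that an entry $f$ of $\mu_{ijk}-d_{ij}-\ell_{jk}\mathbf 1$ satisfies $|f^\circ|=\epsilon$ at $\tau^*=\tau(t^*)$. The matching argument of $\phi_k$ is
$$v=\eta_j-\ell_{jk}+\nu-f,\qquad|\nu|\le\epsilon V/8 .$$
By (14), there is a selection $g\in\phi_k(v)/(1+V)$ with
$$|(f^\circ)'-\kappa_3g|\le\Lambda_2+1,\qquad-\beta^{2k+1}M\le g\le M .$$
Put $g_0=\beta^{4p+1}\epsilon/16$ and fix $\kappa_3>(\Lambda_2+1)/g_0$. It suffices to find an interval ending at $\tau^*$ on which $\operatorname{sgn}(f)\,g$ has mean at most $-g_0$. Then $|f^\circ|$ would exceed $\epsilon$ at the start of that interval, which is impossible.

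The functions $f^\circ$, $\rho_j^\circ$ and $\log V$ are Lipschitz in $\tau$, with constants independent of $\omega$ and of the solution. Moreover, where $\rho_j>0$,
$$\theta_j'=\omega\,\frac{V+1/\rho_j^\circ}{1+V}\ge\frac\omega M .$$
We can therefore choose $T>0$, independently of $\omega$ and of the solution, such that on any interval of length at most $T$:

- $f^\circ$ changes by less than $\epsilon/2$;
- if $\rho_j^\circ>\epsilon/8$ somewhere, then $\rho_j^\circ\ge\epsilon/16$ throughout, and $\theta_j'$ varies by a factor of at most two.

Fix $\omega\ge2\pi M/T$. Since $|f^\circ(0)|\le\epsilon/2$, we have $\tau^*>T$. On $J=[\tau^*-T,\tau^*]$, the sign of $f$ is constant and $|f^\circ|\ge\epsilon/2$.

First suppose that $\rho_j^\circ\le\epsilon/8$ on $J$. Since $|\eta_j-\ell_{jk}|\le\rho_j$, the argument $v$ has the sign of $-f$ and $|v|\ge\epsilon V/4$. Thus $\operatorname{sgn}(f)g\le-\beta^{2k+1}\epsilon/4\le-g_0$ on $J$.

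Otherwise, $J$ ends with a full revolution of $\theta_j$. During this revolution, an arc of relative length $\alpha$ takes a fraction of the time between $\alpha/2$ and $2\alpha$. There are two cases.

*Case $f<0$.* On the arc $|\theta_j|\le\pi\beta^{2k}$ we have $\eta_j\ge\ell_{jk}$, and hence $g\ge\epsilon/4$. The mean of $g$ over the revolution is at least
$$\beta^{2k}\epsilon/8-\beta^{2k+1}M\ge g_0 .$$

*Case $f>0$.* Outside the arc $|\theta_j|\le2\pi\beta^{2k+2}$ we have $\eta_j\le\ell_{jk}$, and hence $g\le-\beta^{2k+1}\epsilon/4$. The arc takes a fraction at most $4\beta^{2k+2}\le1/2$ of the time. The mean of $g$ is at most
$$-\beta^{2k+1}\epsilon/8+4\beta^{2k+2}M=-\beta^{2k+1}\epsilon/16\le-g_0 .$$

Thus (11) and (12) hold for all time, and they bound $E$ by a constant multiple of $V$. Letting $\varsigma\to0$ completes the proof. ∎

### 6.3 Proof of Theorem 2

Both claims are immediate if $\operatorname{Err}(w_0,0)>0$, so assume $\operatorname{Err}(w_0,0)=0$. Let $\mathcal R$ be the set of states reachable from $w_0$ without noise. All estimates are exact on $\mathcal R$. This set need not be semialgebraic.

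**Step 1: A point with analytic dynamics.** Define $\pi_0(w)=w$, and define the *view* of agent $i$ by
$$\pi_i(w)=\big(\breve x_i,z_i,\operatorname{col}(s_j)_{j\in\mathcal N_i}\big).$$
Let $\mathcal F_0(w,u)$ be the noise-free right side of (1)–(2). For a view $\pi=(\breve x_i,z_i,r_i)$, let $\mathcal F_i(\pi,u)$ be the set of velocities allowed by (1)–(2) with input $\Pi_iu$, where $\dot r_i$ is unrestricted. Let $u^0=0$, and let $u^1,\dots,u^m$ be $\bar u$ times the standard basis vectors. Denote their convex hull by $\Delta$.

Consider all choices of a nonempty relatively open set $U\subseteq\mathcal R$ and semialgebraic sets $Y_i\supseteq\pi_i(U)$ in the domains of $\mathcal F_i$, for $0\le i\le N$. Take a choice that minimizes $\sum_i\dim Y_i$. Call a semialgebraic subset of $Y_i$ *negligible* if it has smaller dimension than $Y_i$.

We use the following standard facts [14]. A semialgebraic set is a finite union of semialgebraic analytic manifolds, on which given semialgebraic maps are analytic. Its closure has the same dimension. The critical values of a semialgebraic analytic map form a semialgebraic set of smaller dimension than the target manifold.

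Remove a relatively closed negligible set from $Y_i$ to obtain an analytic manifold $\Sigma_i$, open in $Y_i$. Do this so that $\sigma_i,\chi_i$ are analytic on $\Sigma_i$ for $i\ge1$, and all $\pi_i$ are analytic on $\Sigma_0$. Next, for $0\le l\le m$, decompose
$$\Gamma_i^l=\{(\pi,v):\ \pi\in\Sigma_i,\ v\in T_\pi\Sigma_i\cap\mathcal F_i(\pi,u^l)\}$$
into finitely many such manifolds. Remove from $\Sigma_i$ the closure of the critical values of their projections onto $\Sigma_i$. Over the remaining set, every point of $\Gamma_i^l$ lies on a local analytic section. (This use of Sard's theorem follows [15].)

The part removed from $Y_i$ is relatively closed and negligible. Its preimage in $U$ has empty interior, since otherwise shrinking $U$ would reduce $\sum_i\dim Y_i$. Finitely many closed nowhere dense sets cannot cover $U$. Hence some $w^*\in U$ satisfies $\pi_i(w^*)\in\Sigma_i$ for all $i$.

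Take a noise-free solution from $w^*$ with constant input $u^l$. For a short time it is Lipschitz and stays in $U$, so its views stay in the manifolds $\Sigma_i$. Its difference quotients at $t=0$ converge along a sequence. By upper semicontinuity and convexity, the limit $v_0^l$ lies in $T_{w^*}\Sigma_0\cap\mathcal F_0(w^*,u^l)$. With $v_i^l=D\pi_i\,v_0^l$, it follows that $(\pi_i(w^*),v_i^l)\in\Gamma_i^l$.

Choose analytic sections through these points, and interpolate them affinely in $u\in\Delta$. Since the input enters affinely and $F_i$ has convex values, this gives local analytic vector fields on $\Sigma_i$ with
$$X_i(\pi,u)\in\mathcal F_i(\pi,u),\qquad u\in\Delta .$$
At $\pi_j(w^*)$, the derivative of $\sigma_j$ along $X_j(\cdot,u)$ is affine in $u$. Write it as $k_j+K_ju$, where $K_j\in\mathbb R^{q_j\times m}$. Along the test solutions we have $r_{ij}=s_j$ and $\hat x_i=x$. Therefore, at $\pi_i(w^*)$ and along $X_i(\cdot,u)$,
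$$\dot s_i=k_i+K_iu,\qquad\dot r_{ij}=k_j+K_ju,\qquad\dot{\hat x}_i=Ax^*+Bu, \tag{15}$$
where $x^*$ is the plant state in $w^*$. These identities hold at the vertices of $\Delta$, and thus on all of $\Delta$.

**Step 2: Proof of (a).** By Lemma 1, the matrices $K_j$ violate (5) for some $v_1,\dots,v_N$ that are not all equal. After a common scaling and translation, these vectors lie in $\Delta$.

Let the view of each agent $i$ follow $X_i(\cdot,v_i)$ from $\pi_i(w^*)$. This is a solution of (1)–(2) with inputs $u_i=\Pi_iv_i$, which satisfy Assumption 2, and with noise defined by $\nu_{ij}=r_{ij}-s_j$. By (15),
$$\nu_{ij}(0)=0,\qquad\dot\nu_{ij}(0)=K_j(v_i-v_j)=0,$$
so $\|\nu_{ij}(t)\|\le C_2t^2$ for some $C_2>0$ and all small $t$. On the other hand,
$$\hat x_i(t)-\hat x_j(t)=tB(v_i-v_j)+O(t^2),$$
and $B(v_i-v_j)\ne0$ for some pair. Stopping at $t=\sqrt{\delta/C_2}$ proves (a).

**Step 3: Proof of (b).** Suppose that $c(\mathcal V)+c(\mathcal N\setminus\mathcal V)<m$. The scalar messages crossing this cut, in either direction, are fewer than $m$ analytic functions on $\Sigma_0$. We find two trajectories on which they all agree, using the idea of the nonlinear inversion algorithm [16].

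A *stage* of dimension $k$ consists of the following data:

- a point of $\mathcal R\cap\Sigma_0$, and a neighborhood $O$ of it in $\Sigma_0$ on which $X_0$ is defined;
- an open ball $D\subset\mathbb R^k$ about zero;
- an analytic feedback $\alpha:O\times D\to\Delta$ that is affine and injective in its second argument.

The trajectories of a stage start at the given point, stay in $O$, and solve
$$\dot w=X_0(w,\alpha(w,v))=f(w)+\textstyle\sum_l v_lg_l(w)$$
with $v(t)\in D$ piecewise analytic, up to and including the ends of the pieces. They are noise-free solutions, so they lie in $\mathcal R$. Call a function $h$ *frozen* if $h(w(t))$ is the same for all trajectories of the stage.

There is a stage of dimension $m$ at $w^*$. We show that any analytic $h$ can be frozen at the cost of at most one dimension.

Suppose first that every $L_{g_l}L_f^jh$ vanishes along every trajectory. Then the $j$th derivative of $h(w(t))$ is $L_f^jh(w(t))$. This function of time is smooth and piecewise analytic, hence analytic. Its Taylor series at zero does not depend on $v$, so $h$ is already frozen.

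Otherwise, take the least $j$ for which some $L_{g_l}L_f^jh$ is nonzero at a point $w^\dagger$ of a trajectory. Near $w^\dagger$, solve
$$L_f^{j+1}h(w)+\textstyle\sum_{l'}v_{l'}L_{g_{l'}}L_f^jh(w)=L_f^{j+1}h(w^\dagger)$$
for $v_l$. The solution is analytic in $w$ and affine in the other inputs, and it vanishes when $w=w^\dagger$ and those inputs are zero. After shrinking $O$ and $D$, it defines a stage of dimension $k-1$ at $w^\dagger$.

In the new stage, the $(j+1)$st derivative of $h(w(t))$ is a fixed constant, and the lower derivatives have fixed initial values. So $h$ is frozen. Previously frozen functions remain frozen, because all new trajectories continue one fixed old trajectory.

After all crossing messages are frozen, at least one input remains. Two distinct constant values of it give trajectories with the same crossing messages. Their plant states $x^{(1)}(t)$ and $x^{(2)}(t)$ differ for small $t>0$, since $B$ is injective.

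Finally, apply the cut-and-paste argument of communication complexity. Let the agents in $\mathcal V$ follow the first trajectory and the remaining agents follow the second. This is again a noise-free solution starting in $\mathcal R$. The two groups estimate $x^{(1)}(t)$ and $x^{(2)}(t)$, so they cannot both be exact. This contradicts $\operatorname{Err}(w_0,0)=0$. ∎

### 6.4 Proof of Theorem 3

Sufficiency follows from Theorem 1, with $x(0)=0$ providing a bounded solution.

For necessity, take the bounded solution in Definition 1. Its forward time shifts are uniformly bounded and uniformly Lipschitz. A subsequence therefore converges locally uniformly to a bounded noise-free solution $\bar w$ defined on all of $\mathbb R$ [13].

Put $w_0=\bar w(0)$. Any solution from $w_0$ can be preceded by the piece of $\bar w$ on $[-T,0]$. By (3), its error at time $t$ is at most $\Omega(\sup\|\bar w\|,t+T)+\gamma\delta$. Letting $T\to\infty$ gives $\operatorname{Err}(w_0,\delta)\le\gamma\delta$, so Theorem 2(a) forces (4). For an omniscient observer the same argument gives $\operatorname{Err}(w_0,0)=0$, and Theorem 2(b) applies. ∎

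### 6.5 Proof of Theorem 4

Suppose that $c(\mathcal V)<k:=\sum_{j\notin\mathcal V}m_j$. The equilibrium pairs $(x,u)$ supported outside $\mathcal V$ form a space of dimension at least $k$. On it, $x$ determines $u$. Parametrize a $k$-dimensional subspace linearly by $\xi\in\mathbb R^k$, and choose a matrix $H$ with $\xi=Hx$ on that subspace.

Hold the plant at such an equilibrium, with $\xi$ small, and write the noise-free observer as $\dot z\in\Phi(z,\xi)$. The rows belonging to $\mathcal V$ have the form $\Phi_{\mathcal V}(z_{\mathcal V},r)$, where $r=r(z,\xi)\in\mathbb R^{c(\mathcal V)}$ collects the entering messages. Fix $i\in\mathcal V$ and write $H\hat x_i=g(z_{\mathcal V},r)$. Constant solutions must have zero error, so
$$0\in\Phi(z,\xi)\quad\Longrightarrow\quad g=\xi. \tag{16}$$

Place the stable equilibrium at $z=0$. By the converse Lyapunov theorem [17], there is a smooth, proper, positive definite $W$ with $\nabla W(z)^\top v<0$ for all $z\ne0$ and $v\in\Phi(z,0)$. Let $\mathbb B$ be the closed unit ball. By upper semicontinuity, the inequality also holds for $z\in\partial\mathbb B$ and $v\in\Phi(z,\xi)$, for all $\xi$ in a small closed ball $D$ about zero.

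Apply Cellina's approximate selection theorem [13] separately to $\Phi_{\mathcal V}$ and to the remaining rows, on compact sets, and smooth the results. This gives a continuous $\varphi(z,\xi)$ whose $\mathcal V$-rows are a smooth function $\varphi_{\mathcal V}(z_{\mathcal V},r)$. Approximate $g$ by a smooth $\tilde g(z_{\mathcal V},r)$. By compactness and (16), sufficiently close approximations have two properties:

- $\nabla W^\top\varphi<0$ on $\partial\mathbb B\times D$;
- $\|\tilde g-\xi\|$ is less than the radius of $D$ at every zero of $\varphi$ in $\mathbb B\times D$.

As a smooth map of $(z_{\mathcal V},r)$, the pair $(\varphi_{\mathcal V},\tilde g)$ has a target of larger dimension than its domain. Its image therefore has measure zero. After subtracting an arbitrarily small constant vector, it never vanishes, and both properties persist. Thus $(\varphi,\tilde g)$ has no zero in $\mathbb B\times D$.

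By the two properties, the straight-line homotopies from $(\varphi,\tilde g)$ to $(\varphi,\xi)$, and from $(\varphi,\xi)$ to $(-\nabla W,\xi)$, have no zeros on the boundary of $\mathbb B\times D$. The gradient of a function has index one at a minimum that is an isolated critical point [18]. Hence $(-\nabla W,\xi)$ has Brouwer degree $\pm1$, and $(\varphi,\tilde g)$ must have a zero. This is a contradiction. ∎
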